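\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\KL}{KL}

\title{A Note on a Midpoint Proof of the Squint Bound without $\ln\ln T$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Orabona26} showed that a two-sided version of Squint with a truncated Gaussian prior has regret at most $\sqrt{8T(\KL(\bu;\bpi)+\ln 2)}$.
This note proves the same bound for the same algorithm, with one change of variable in place of all the calculations with the error function.
The argument also covers the original, one-sided Squint.
\end{abstract}

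\section{Background}
A parameter-free algorithm has nearly optimal regret against every comparator without being tuned to any of them.
We consider such algorithms for learning with $d$ experts: in each round $t=1,\dots,T$, the learner picks $\bx_t$ in the probability simplex $\Delta^{d-1}$ and then observes losses $\bg_t\in[0,1]^d$.
Write $r_{t,i}=\langle \bg_t,\bx_t-\be_i\rangle\in[-1,1]$ for the instantaneous regret against expert $i$. Fix a prior $\bpi\in\Delta^{d-1}$ and let $\KL(\bu;\bpi)=\sum_i u_i\ln(u_i/\pi_i)$.

The regret bound of Squint~\citep{KoolenVE15,Koolen15} has a leading term of order $\sqrt{V_T(\bu)(\KL(\bu;\bpi)+\ln\ln T)}$, where $V_T(\bu)=\sum_{t,i}u_i r_{t,i}^2$.
With $T$ in place of $V_T(\bu)$, other algorithms reduce the $\ln\ln T$ to a constant~\citep{ChernovV10,OrabonaP16}.
\citet{Orabona26} achieved this with the Squint potential itself. Using a Gaussian prior of variance $\frac{1}{2T}$, truncated to $[-1/2,1/2]$, he obtained for every sequence of losses
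\begin{equation}
\label{eq:goal}
\sum_{t=1}^T \langle \bg_t,\bx_t-\bu\rangle
\le \sqrt{8T\left(\KL(\bu;\bpi)+\ln 2\right)}, \quad \forall \bu\in\Delta^{d-1}.
\end{equation}

His proof writes the potential in terms of three values of the error function, bounds two of them from below, and then bounds the remaining ratio of error functions uniformly in $T$.
All three steps can be skipped, because a change of variable makes the normalizing constant of the prior cancel.

\section{Main Result}
We first bound the potential from below, which is the only new step.
For completeness, we then spell out the algorithm and prove the two standard facts that \citet{Orabona26} takes from earlier work: the wealth guarantee and the reduction from experts to betting.

\paragraph{The potential.}
Let $I=[-1/2,1/2]$ and $Z=\int_I e^{-T\beta^2}\dd\beta$. The prior on $I$ is $F(\beta)=e^{-T\beta^2}/Z$, and the potential after $T$ rounds is
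\[
\widetilde W_T(s)
=\int_I e^{\beta s-T\beta^2}F(\beta)\dd\beta
=\frac1Z\int_I e^{\beta s-2T\beta^2}\dd\beta .
\]
Suppose that $\frac{s}{2T}\in I$, that is, $|s|\le T$.
For every $\gamma\in I$, the midpoint $\beta=\frac12\left(\frac{s}{2T}+\gamma\right)$ is also in $I$, and it satisfies $\beta s-2T\beta^2=\frac{s^2}{8T}-\frac{T\gamma^2}{2}$.
Integrating over these midpoints only, we get
\begin{equation}
\label{eq:midpoint}
\widetilde W_T(s)
\ge \frac12\exp\left(\frac{s^2}{8T}\right)\frac{\int_I e^{-T\gamma^2/2}\dd\gamma}{\int_I e^{-T\gamma^2}\dd\gamma}
\ge \frac12\exp\left(\frac{s^2}{8T}\right).
\end{equation}
The factor $\frac12$, which will become the $\ln 2$ in \eqref{eq:goal}, is the Jacobian of the substitution.

\paragraph{The bettor.}
A bettor starts with wealth $M_0=1$ and faces coins $c_t\in[-1,1]$. It keeps weights $q_t$ on $I$, starting from $q_0=F$, and bets their mean:
\[
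\beta_t=\frac{\int_I \beta\, q_{t-1}(\beta)\dd\beta}{\int_I q_{t-1}(\beta)\dd\beta},
\qquad
M_t=(1+\beta_t c_t)M_{t-1},
\qquad
q_t(\beta)=e^{\beta c_t-\beta^2 v_t}\,q_{t-1}(\beta).
\]
Here $v_t=c_t^2$ gives the Squint potential and $v_t=1$ gives its data-independent version. Both appear in \citet{Orabona26}, and we allow either.
Since $e^{y-y^2}\le 1+y$ for $y\ge-1/2$,\footnote{The function $\ln(1+y)-y+y^2$ vanishes at $0$, and its derivative $y(1+2y)/(1+y)$ has the sign of $y$ for $y>-1/2$.} we have
\begin{equation}
\label{eq:step}
\int_I q_t\dd\beta
\le \int_I (1+\beta c_t)\,q_{t-1}\dd\beta
=(1+\beta_t c_t)\int_I q_{t-1}\dd\beta .
\end{equation}
By induction and $v_t\le1$, it follows that $M_T\ge\int_I q_T\dd\beta\ge\widetilde W_T\big(\sum_{t=1}^T c_t\big)$.

\paragraph{The experts.}
As in \citet{OrabonaP16}, run one bettor for each expert $i$, and denote its stake by $w_{t,i}=\beta_{t,i}M_{t-1,i}$.
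With $[y]_+=\max(y,0)$, predict $x_{t,i}\propto\pi_i[w_{t,i}]_+$, or $\bx_t=\bpi$ if all these numbers vanish.
Give bettor $i$ the coin $c_{t,i}=r_{t,i}$ if $w_{t,i}>0$, and $c_{t,i}=[r_{t,i}]_+$ otherwise.
Because $\sum_i x_{t,i}r_{t,i}=0$, the average wealth never increases:
\[
\sum_{i}\pi_i(M_{t,i}-M_{t-1,i})
=\sum_i\pi_i w_{t,i}c_{t,i}
\le\sum_i\pi_i[w_{t,i}]_+\,r_{t,i}
=0 .
\]

Now fix $\bu$, where we may assume $\KL(\bu;\bpi)<\infty$. Set $s_i=\sum_{t=1}^T c_{t,i}$ and $s=\sum_i u_is_i\in[-T,T]$.
For each $\beta$, Jensen's inequality gives
\begin{equation}
\label{eq:jensen}
\sum_i\pi_i e^{\beta s_i}
\ge\sum_{i:\,u_i>0}u_i\, e^{\beta s_i-\ln(u_i/\pi_i)}
\ge e^{\beta s-\KL(\bu;\bpi)} .
\end{equation}
Integrating this against $e^{-T\beta^2}F(\beta)$ and applying \eqref{eq:midpoint}, we obtain
\begin{equation}
\label{eq:chain}
1\ge\sum_i\pi_iM_{T,i}
\ge\sum_i\pi_i\widetilde W_T(s_i)
\ge e^{-\KL(\bu;\bpi)}\,\widetilde W_T(s)
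\ge\frac12\exp\left(\frac{s^2}{8T}-\KL(\bu;\bpi)\right).
\end{equation}
Since $r_{t,i}\le c_{t,i}$, we conclude that
\[
\sum_{t=1}^T\langle\bg_t,\bx_t-\bu\rangle\le s\le\sqrt{8T\left(\KL(\bu;\bpi)+\ln2\right)},
\]
which completes the proof of \eqref{eq:goal}.

The proof used only $|\sum_t c_{t,i}|\le T$ and $\sum_t v_{t,i}\le T$, so the same bound holds after fewer than $T$ rounds.
Hence, if the horizon is unknown, restarting with $T=1,2,4,\dots$ and summing a geometric series gives \eqref{eq:goal} at all times, with an extra factor $2+\sqrt2$.

\paragraph{Two by-products.}
First, \citet{Orabona26} sets aside the original Squint, which uses only positive betting fractions, in order to keep the proof simple. The midpoint argument does not need $I$ to be symmetric.
Take $I=[0,1/2]$ in the definitions of $Z$, $F$ and $\widetilde W_T$, let $c_{t,i}=r_{t,i}$, and use the original prediction $x_{t,i}\propto\pi_i\int_I\beta\,q_{t-1,i}\dd\beta$.
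Averaging the inequality in \eqref{eq:step} over $\bpi$ and using $\sum_i x_{t,i}r_{t,i}=0$ shows that $\sum_i\pi_i\int_I q_{t,i}\dd\beta$ never increases.
The regret now equals $s$, so we may assume $s>0$. Then $\frac{s}{2T}\in I$, and \eqref{eq:chain} holds with $\int_I q_{T,i}\dd\beta$ in place of $M_{T,i}$.
So, the original Squint with this prior also satisfies \eqref{eq:goal}.

Second, when $v_t=c_t^2$, we can keep the variance in the bound for either algorithm. Again assume $s>0$, and let $\lambda=T+\sum_{t,i}u_ic_{t,i}^2\le T+V_T(\bu)\le 2T$.
Applying \eqref{eq:jensen} to the exponents $\beta s_i-\beta^2\sum_t c_{t,i}^2$ gives $\frac1Z\int_I e^{\beta s-\lambda\beta^2}\dd\beta\le e^{\KL(\bu;\bpi)}$.
From $2c\le1+c^2$ we get $s/\lambda\in I$. At the midpoint $\beta=\frac12(s/\lambda+\gamma)$, the exponent equals $\frac{s^2}{4\lambda}-\frac{\lambda\gamma^2}{4}\ge\frac{s^2}{4\lambda}-T\gamma^2$. As in \eqref{eq:midpoint}, this yields
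\[
\sum_{t=1}^T\langle\bg_t,\bx_t-\bu\rangle
\le\sqrt{4\left(T+V_T(\bu)\right)\left(\KL(\bu;\bpi)+\ln2\right)},\quad\forall\bu\in\Delta^{d-1},
\]
which is never larger than the bound in \eqref{eq:goal}.

\section{History Bits}
The choice of the prior, the inequality $\widetilde W_T(s)\ge\frac12e^{s^2/(8T)}$, and the bound \eqref{eq:goal} are due to \citet{Orabona26}.
In hindsight, his estimates of the error function retain the same part of the integral as \eqref{eq:midpoint}. The simplification comes from seeing that this part ranges over a half-size copy of $I$, so it can be compared with $Z$ point by point.

Shrinking a convex domain toward the best point is the device that \citet{BlumK99} used for universal portfolios, and \citet{HazanAK07} for exp-concave losses.
Their priors are uniform, so they shrink by a factor of order $1/T$ and pay a term of order $\ln T$. The prior here is already concentrated, and a factor $1/2$ is enough.

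The potential argument in \eqref{eq:step} is that of \citet{KoolenVE15}, and the reduction is that of \citet{OrabonaP16}. Inequality \eqref{eq:jensen} is the usual change of measure, which \citet{Koolen15} applied to Squint.
Moreover, \citet[Theorem~2]{KoolenVE15} already analyze truncated Gaussian priors on $[0,1/2]$. Setting their parameters to $a=0$ and $b=T$ gives a quantile bound without $\ln\ln T$, with an extra additive logarithmic term.

Finally, \citet{Orabona26} motivates the Gaussian prior by observing that the shifted Krichevsky--Trofimov potential is a mixture under the prior proportional to $(1-\beta^2)^z$.
The proof above does not need this fact, which is Euler's Beta integral. After $a$ heads and $b$ tails, substituting $\beta=2p-1$ gives
\[
\frac{\int_{-1}^1(1+\beta)^{a+z}(1-\beta)^{b+z}\dd\beta}{\int_{-1}^1(1-\beta^2)^z\dd\beta}
=2^{a+b}\,\frac{\mathrm{B}(a+z+1,\,b+z+1)}{\mathrm{B}(z+1,\,z+1)},
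\]
and the right-hand side is the potential of \citet{OrabonaP16} with shift $\delta=2z+1$.
A related interpretation of coin betting as exponential weights appears in \citet{HoevenEK18}.

\end{document}
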